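# Convergence of variational Bayesian approximations from every starting value, without convexity or smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that the coordinate ascent algorithm of variational Bayes converges from every admissible starting value and for every sample size. Only growth and first-moment conditions are needed, with no convexity, smoothness, conjugacy or identifiability. For exponential family models with missing values, the variational estimate converges whenever the exact posterior mean exists. This condition is sharp: if only the moments of order less than one are finite, the iterates can circle for ever. For almost every value of the prior hyperparameter in these models, convergence is geometric and almost every starting value leads to a strict local optimum.

## 1 INTRODUCTION

A variational Bayes approximation is usually computed by optimising its factors one at a time; see Beal (2003) and Winn and Bishop (2005). This algorithm, often called coordinate ascent variational inference, is commonly said to converge to a local optimum (Blei, Kucukelbir and McAuliffe, 2017). The usual argument shows only that the values of the free energy converge. It does not show that the distributions converge, or the estimates computed from them.

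Wang and Titterington (2004) asked, for exponential family models with missing values, whether the algorithm converges and what its limit is like. Their analysis concerns large samples and starting values near the true parameter. Zhang and Yang (2024) obtained large-sample geometric rates in regular models, and Bhattacharya, Pati and Yang (2025) proved contraction under a bound on the dependence between blocks. Arnese and Lacker (2024) and Lavenant and Zanella (2024) treated log-concave posteriors. Under smoothness assumptions they obtained the rate $O(1/t)$ for the free energy, and a geometric rate under strong log-concavity. These results do not cover arbitrary starting values in multimodal problems.

In this paper we prove convergence for a class of posteriors that includes conjugate-exponential models with finite first moments, all bounded interactions, and Bayesian ReLU networks (Theorem 1). For exponential families with missing values we find the sharp moment condition (Theorems 2 and 3) and describe the limit (Theorem 4). Convergence is geometric for generic priors, and also for log-concave posteriors with bounded Hessian, without strong log-concavity (Theorem 5). Our constants are not explicit, and in general the limit need not be a global optimum.

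The proof uses the gradient inequality of Łojasiewicz (1963) and the reduction to finite dimensions of Simon (1983). The use of such inequalities for descent methods follows Absil, Mahony and Andrews (2005) and Bolte, Sabach and Teboulle (2014). The closest applications known to us are by Baqué et al. (2015), to a proximal version of the mean-field algorithm on finite spaces, and by Gajewski and Griepentrog (2006), to a nonlocal free energy of phase separation. The new point here is that the unmodified algorithm supplies its own compactness and analyticity, even on unbounded spaces and for a merely measurable log density.

## 2 THE MODELS AND THEIR VARIATIONAL APPROXIMATIONS

Let $\Theta\subseteq\mathbb R^m$ be open and convex, and let $(x_i,y_i)$, $i=1,\dots,n$, be independent with density

$$p(x,y|\theta)=f(x,y)\exp\{\theta^\top u(x,y)-\psi(\theta)\}.\tag{1}$$

The values $Y=(y_i)$ are observed and $X=(x_i)$ are missing. The prior $\pi$ is any positive Lebesgue density on $\Theta$, possibly improper. The conjugate choice is $\pi\propto\exp\{\theta^\top\beta_0-\alpha_0\psi(\theta)\}$.

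Put $U(X)=\sum_iu(x_i,y_i)$. The posterior of $(\theta,X)$ has density proportional to $e^{\theta^\top U}$ with respect to the product of $\mu_\theta=\pi e^{-n\psi}d\theta$ and $\mu_X=\prod_if(x_i,y_i)dX$. With densities relative to these measures, the algorithm is

$$q_X\propto\exp\{\theta^{(k)\top}U\},\qquad q_\theta\propto\exp\{\theta^\top\mathbb E_{q_X}U\},\qquad \theta^{(k+1)}=\Phi(\theta^{(k)})=\mathbb E_{q_\theta}\theta.\tag{2}$$

We work in a more general setting. Let $z=(z_1,\dots,z_J)$ have posterior density $p=e^W$ with respect to a product of $\sigma$-finite measures $\mu_j$, where $W$ is real and measurable. Terms involving a single block may be absorbed into the $\mu_j$. We write $p_j$ for the marginal densities. Maximising the negative free energy over product densities $q=\prod_jq_j$ amounts to minimising

$$F(q)=\mathrm{KL}(q\|p)=\sum_j\int q_j\log q_j-\int qW.$$

The update of block $j$ replaces $q_j$ by

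$$q_j'\propto\exp(T_jq),\qquad T_jq(z_j)=\mathbb E_q[W\mid z_j].\tag{3}$$

Given measurable weights $w_j(z_j)\ge1$, call $q$ *admissible* if $w_j$ and $\log q_j$ are integrable under $q_j$ for every $j$. Define

$$\Delta_j^q(z_j)=\mathbb E_q\big[\,|W-T_jq|\ \big|\ z_j\big].$$

Throughout, $C$ denotes a finite constant that may change from line to line. Our conditions are as follows.

(C1) "Envelope". $|W(z)|\le\prod_jw_j(z_j)$.

(C2) "First moments". $\int p_jw_j<\infty$ for every $j$.

(C3) "Tightness". For every $j$ and every positive admissible $q$, we have $w_j\le C(1+\Delta_j^q+\tilde w_j)$ almost everywhere, for some $C$ and some $\tilde w_j\ge0$ with $\int p_je^{\tilde w_j}<\infty$.

Thus any part of a weight that lacks an exponential moment must reflect actual variation in $W$. This is automatic in conjugate-exponential models.

**Proposition 1.** *Suppose that $W=M(u_1(z_1),\dots,u_J(z_J))$, where the $u_j$ are finite-dimensional statistics and $M$ is affine in each argument. After single-block terms are absorbed, (C1) and (C3) hold with $w_j\le C(1+|u_j|)$. Hence (C2) also holds if the $u_j$ have finite posterior means.*

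*Proof.* Discard redundant components, so that no $u_j$ lies almost everywhere in a hyperplane, and absorb the terms of degree one. Then $M=u_j^\top\eta_j(u_{-j})+M_j(u_{-j})$ with $\eta_j(0)=0$. Let $L_j$ be the span of the values of $\eta_j$, and let $\bar u_j$ be the projection of $u_j$ on $L_j$. Replacing any $u_j$ by $\bar u_j$ leaves $M$ unchanged, so (C1) holds with $w_j=C(1+|\bar u_j|)$.

For positive admissible $q$, the map $c\mapsto\mathbb E_q|c^\top(\eta_j-\mathbb E_q\eta_j)|$ is a norm on $L_j$. Indeed, if it vanishes at $c$, the multi-affine function $c^\top\eta_j$ is almost everywhere constant, hence constant, hence zero. Therefore $|\bar u_j|\le C(1+\Delta_j^q)$. $\square$

**Remark 1.** *Conditions (C2) and (C3) also hold whenever each weight in (C1) has some exponential moment under $p$. This covers the following cases.*

- *$W$ is bounded, on arbitrary spaces.*
- *The Lebesgue density is $e^{-V}$, with $|z|^r/C-C\le V\le C(1+|z|^r)$ for some $r>0$. Take $w_j=C(1+|z_j|^r)$.*
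- *The Lebesgue density is $e^{-V}$, where $V$ has bounded Hessian and $|z|$ has an exponential moment. Take $W=-V(z)+\sum_jV(0,\dots,z_j,\dots,0)$ and $w_j=C(1+|z_j|)$.*
- *A ReLU regression network of any depth has independent Gaussian priors and Gaussian noise of known variance, and each block lies within one layer. Take $W$ to be the log likelihood and $w_j=C(1+|z_j|^2)$.*

## 3 CONVERGENCE OF THE ITERATIVE ALGORITHM

Let $q^{(t)}$ be the density after $t$ updates. We assume that the updates can be divided into consecutive *rounds*, each updating every block at least once, such that the first $k$ rounds contain $O(k)$ updates. Cyclic updating has this property. By the strong law, so almost surely does independent random selection of blocks with fixed positive probabilities.

We use two norms,

$$\|h\|=\sum_j\operatorname{ess\,sup}\frac{|h_j|}{w_j},\qquad\|q-q'\|_w=\sum_j\int w_j|q_j-q'_j|.$$

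The first defines a Banach space $\mathcal B$ of vectors of functions $h=(h_j(z_j))$, and we write $\log q$ for the vector $(\log q_j)$. By (C1), each $T_j$ is a bounded multilinear map. Hence, on sets bounded in $\|\cdot\|_w$,

$$\|Tq-Tq'\|\le C\|q-q'\|_w.\tag{4}$$

At a fixed point $q^*$ of the updates, let $\mathcal H$ be the direct sum of the mean-zero subspaces of the $L^2(q_j^*)$. Define an operator $K$ on $\mathcal H$ by

$$\langle Kv,v'\rangle=\sum_{i\ne j}\mathbb E_{q^*}[Wv_iv'_j].$$

Lemma 1 below shows that $W\in L^2(q^*)$, so $K$ is well defined. The Hessian of $F$ at $q^*$ is $I-K$, and we call $q^*$ *nondegenerate* if $I-K$ is injective.

**Theorem 1.** *Assume (C1)–(C3). From every admissible starting value the iterates are well defined and converge to a fixed point $q^*$. Moreover $\sum_t\|q^{(t+1)}-q^{(t)}\|_w<\infty$ and, for some $\gamma>0$,*

$$\|q^{(t)}-q^*\|_w+\|\log q^{(t)}-\log q^*\|=O(t^{-\gamma}),\qquad F(q^{(t)})-F(q^*)=O(t^{-1-2\gamma}).$$

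*If $q^*$ is nondegenerate, these quantities tend to zero geometrically.*

In particular the iterates converge in total variation. The proof rests on two lemmas. The first shows that each update is dominated by the exact marginal, with an exponential factor to spare.

**Lemma 1.** *Assume (C1), and let $q$ be admissible. The update (3) is well defined and, for a constant $C$ depending on $q$,*

$$q'_j\le e^{F(q)}p_j,\qquad q'_j\exp(\Delta_j^q/2)\le Cp_j.\tag{5}$$

*If $\int q'_jw_j<\infty$, the updated density $q'$ is admissible and*

$$F(q)-F(q')=\mathrm{KL}(q_j\|q'_j).\tag{6}$$

*If $q$ is positive and (C3) holds, then $\int q'_je^{\varepsilon w_j}<\infty$ for some $\varepsilon>0$.*

*Proof.* Fix $z_j$. For any density $r$ of the other blocks for which the integrals exist, Jensen's inequality gives

$$\log p_j(z_j)\ge\int rW(z_j,\cdot)-\int r\log r.\tag{7}$$

Take $r=q_{-j}$ and put $H=\int q_{-j}\log q_{-j}$. Then $e^{T_jq}\le e^Hp_j$, so $Z=\int e^{T_jq}$ is finite and $q'_j\le e^{H-\log Z}p_j$. Direct substitution gives

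$$F(q)=\mathrm{KL}(q_j\|q'_j)+H-\log Z.$$

This proves the first inequality in (5). Since $|\log q'_j|\le Cw_j$, admissibility follows from $\int q'_jw_j<\infty$, and the same identity then gives (6).

Next let $\sigma$ be the sign of $W(z_j,\cdot)-T_jq(z_j)$, and take

$$r=q_{-j}\{1+(\sigma-\mathbb E_{q_{-j}}\sigma)/2\}.$$

This is a density, and $r\le2q_{-j}$. It satisfies

$$\int rW=T_jq+\Delta_j^q/2,\qquad\int r\log r\le2\int q_{-j}|\log q_{-j}|+\log2.$$

The last bound does not depend on $z_j$, so (7) gives the second inequality in (5). By (5) and the Cauchy–Schwarz inequality, $\exp\{(\Delta_j^q+\tilde w_j)/4\}$ is integrable under $q'_j$. The final assertion now follows from (C3). $\square$

We measure the failure of $q$ to be a fixed point by

$$\rho(q)=\inf_{c\in\mathbb R^J}\|\log q-Tq-c\|.$$

The second lemma is proved in Appendix A.

**Lemma 2.** *Assume (C1). Let $q^*$ be a fixed point with $\int q^*_je^{\varepsilon w_j}<\infty$ for all $j$ and some $\varepsilon>0$. There is $\kappa\in[1,2)$ such that*

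$$|F(q)-F(q^*)|^\kappa\le C\rho(q)^2$$

*whenever $\|\log q-\log q^*\|$ is small enough. If $q^*$ is nondegenerate, one may take $\kappa=1$.*

*Proof of Theorem 1.* By Lemma 1 and (C2), all iterates are admissible and $F(q^{(t)})$ decreases to a limit $F_\infty\ge0$. After the first round,

$$q_j^{(t)}\le d_j,\qquad\int d_jw_j<\infty,\tag{8}$$

where $d_j=e^{F(q^{(0)})}p_j$. We make no further use of (C2).

*Compactness.* Fix $j$ and a sequence of times $t\to\infty$. The factor $q_j^{(t)}$ is the update of an earlier iterate $q^{(t')}$, where $t'\to\infty$. Along a subsequence, each bounded ratio $q_i^{(t')}/d_i$ converges weakly in $L^2$ of the finite measure $d_iw_i\mu_i$. The product of these ratios over $i\ne j$ then converges weakly in $L^2$ of the product measure. For each $z_j$ the function $W(z_j,\cdot)/\prod_{i\ne j}w_i$ is bounded, so $T_jq^{(t')}$ converges pointwise.

The normalising constants in (3) cannot accumulate at zero, by (8). They cannot accumulate at infinity, since dominated convergence would then give $\int q_j^{(t)}\to0$. Along a further subsequence, therefore, $q_j^{(t)}$ converges pointwise, and by (8) it converges in the weighted norm. Thus the iterates are relatively compact in $\|\cdot\|_w$.

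We may now repeat the argument with $q^{(t')}$ converging in that norm. By (4), the vectors $\log q^{(t)}$, after the first round, are relatively compact in $\mathcal B$.

Let $\mathcal L$ be the compact set of limit points in this last sense. By (8), convergence to a point of $\mathcal L$ implies convergence in $\|\cdot\|_w$, and hence convergence of $F$ and $\rho$. Every point of $\mathcal L$ is thus positive and admissible, with $F=F_\infty$. By construction, each of its factors is the update of some point of $\mathcal L$. Lemma 1 therefore shows that the weights have exponential moments at every point of $\mathcal L$. By compactness, $\int q_j^{(t)}w_j^2\le C$ for all large $t$.

*Two inequalities.* For densities $r,r'$ of block $j$, the Cauchy–Schwarz inequality gives

$$\Big(\int w_j|r-r'|\Big)^2\le2\int w_j^2(r+r')\int(\sqrt r-\sqrt{r'})^2.$$

The last integral is at most $\mathrm{KL}(r\|r')$. Hence, by (6), for large $t$,

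$$\|q^{(t+1)}-q^{(t)}\|_w^2\le C\{F(q^{(t)})-F(q^{(t+1)})\}.\tag{9}$$

Next, Lemma 2 applies near each point of $\mathcal L$ at which $\rho=0$. For iterates near any other point of $\mathcal L$, $\rho$ is bounded away from zero and the same inequality holds trivially. A finite cover of $\mathcal L$ gives a single $\kappa\in(1,2)$ such that, for large $t$,

$$\{F(q^{(t)})-F_\infty\}^\kappa\le C\rho(q^{(t)})^2.\tag{10}$$

*Summation.* Let round $k$ contain $\ell_k$ updates, of total length $\delta_k$ in $\|\cdot\|_w$, and let $e_k$ be the value of $F-F_\infty$ at its end. Every block is updated during the round, so (4) gives $\rho\le C\delta_k$ at its end. By (9) and (10), for large $k$,

$$e_k^\kappa\le C\delta_k^2\le C\ell_k(e_{k-1}-e_k).\tag{11}$$

The rounds $N<k\le2N$ contain $O(N)$ updates, so at least half of them have $\ell_k\le C$. Summing (11) over these gives $Ne_{2N}^\kappa\le Ce_N$. Thus $y_N=N^{1/(\kappa-1)}e_N$ satisfies $y_{2N}\le Cy_N^{1/\kappa}$ and is bounded along powers of two. Since $e_N$ decreases, $e_N=O(N^{-1-2\gamma})$, where $1+2\gamma=1/(\kappa-1)>1$.

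Another application of (9) and the Cauchy–Schwarz inequality gives

$$\sum_{N<k\le2N}\delta_k\le C(Ne_N)^{1/2}=O(N^{-\gamma}).$$

Summing over dyadic ranges shows that the path has finite length and converges, at rate $O(t^{-\gamma})$, to some $q^*\in\mathcal L$. As $\delta_k\to0$, we have $\rho(q^*)=0$. The rate for $\log q^{(t)}$ follows from (4), because $\log\int q_j^*e^{h_j}=O(\|h\|)$ for small $h$.

If $q^*$ is nondegenerate, (11) eventually holds with $\kappa=1$. Then $e_k$ decreases by a fixed factor in every round with $\ell_k\le C$, that is, in at least half of the rounds. Hence $e_k$ tends to zero geometrically, and by (11) so does $\delta_k$. $\square$

For the model (1), no moment of the missing data is needed.

**Theorem 2.** *In the model (1), suppose that the posterior of $\theta$ is proper and has a finite mean. For every $\theta^{(0)}\in\Theta$, the procedure (2) is well defined and converges to a fixed point $\hat\theta\in\Theta$ of $\Phi$. The variational densities converge as in Theorem 1.*

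*Proof.* Conditions (C1) and (C3) hold by Proposition 1, so it is enough to verify admissibility and (8). Put

$$b(\theta)=\log\int e^{\theta^\top U}d\mu_X.$$

Since the posterior is proper, the convex function $b$ is finite almost everywhere on $\Theta$, and hence everywhere on $\Theta$. Thus, for $\theta^{(k)}\in\Theta$, the statistic $U$ has an exponential moment under $q_X$, and this factor is admissible.

Pair the first $q_X$ with any admissible $q_\theta$. By Lemma 1 and induction, all subsequent $q_\theta$ are admissible and bounded by $Cp_\theta$, with a single constant $C$. The densities bounded by $Cp_\theta$ form a weakly compact set, on which the mean is continuous and takes values in $\Theta$. Hence the $\theta^{(k)}$ lie in a compact subset of $\Theta$.

This subset is contained in the convex hull of finitely many points $\theta_l\in\Theta$. Consequently $q_X\le C\sum_le^{\theta_l^\top U}$ for all $k$, which gives (8). The proof of Theorem 1 now applies, and the means converge because $q_\theta\le Cp_\theta$. $\square$

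**Remark 2.** *Suppose that the prior is proper with a finite mean, as is every proper conjugate prior with $\alpha_0\ge0$. By Fubini's theorem the posterior mean is then finite for almost every $Y$. Under any true parameter value, therefore, with probability 1 the procedure converges for all $n$ and all starting values.*

The order of the moment cannot be lowered in either theorem, as the next result shows. It is proved in Appendix B. We do not know whether (C3) can be removed from Theorem 1.

**Theorem 3.** *There is a model (1) with $\Theta=\mathbb R^3$, bounded $u$ and a proper prior, whose posterior has finite moments of every order less than one, with the following property. For a nonempty open set of starting values the procedure (2) is well defined, but the distributions $q_X$ do not converge, even weakly. Their limit points form a circle.*

## 4 PROPERTIES OF THE LIMITING VARIATIONAL POSTERIOR DISTRIBUTION

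We first consider the model (1), with the prior multiplied by $e^{\lambda^\top\theta}$. For a conjugate prior this replaces $\beta_0$ by $\beta_0+\lambda$.

**Theorem 4.** *For almost every $\lambda$ for which the posterior is proper, the following hold.*

*(i) The procedure (2) converges geometrically from every starting value.*

*(ii) For almost every starting value the limit $q^*$ is a strict local optimum: $F(q)>F(q^*)$ for every other admissible $q$ with $\mathbb E_q\theta$ sufficiently near $\hat\theta$.*

*Proof.* The values of $\lambda$ that give a proper posterior form a convex set. Its boundary is null, so we may take $\lambda$ in its interior. Then $|\theta|$ has a posterior exponential moment, and Theorem 2 applies with weight $C(1+|\theta|)$.

Let $a(\beta)=\log\int e^{\theta^\top\beta}d\mu_\theta$, computed with the original prior, and let $D$ denote differentiation. Inequality (7), applied for nearby values of $\lambda$, shows that $Db(\theta)+\lambda$ is interior to the domain of $a$. Thus

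$$\Phi(\theta)=Da(Db(\theta)+\lambda).$$

Since $D^2a$ is positive definite, $Da$ is a diffeomorphism onto an open set. The fixed points are the solutions of

$$(Da)^{-1}(\theta)-Db(\theta)=\lambda.$$

By Sard's theorem, for almost every $\lambda$ the matrix $(D^2a)^{-1}-D^2b$ is nonsingular at every solution. Fix such a $\lambda$. The fixed points are then isolated. At each of them,

$$D\Phi=\mathrm{Cov}_{q^*}(\theta)\,\mathrm{Cov}_{q^*}(U)$$

has nonnegative eigenvalues, none equal to one.

If $Kv=v$ with $v\ne0$, then $v_\theta=c^\top(\theta-\hat\theta)$ for some $c\ne0$ satisfying $c=\mathrm{Cov}(U)\mathrm{Cov}(\theta)c$. This is impossible, so every fixed point is nondegenerate and (i) follows.

For (ii), let $a^*$ be the convex conjugate of $a$. The Gibbs variational inequality, applied to each factor, gives

$$F(q)\ge a^*(\bar\theta)-\lambda^\top\bar\theta-b(\bar\theta)+\text{const},\qquad\bar\theta=\mathbb E_q\theta.$$

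When $\bar\theta=\hat\theta$, equality holds exactly for $q=q^*$. The right side is stationary at $\hat\theta$, with Hessian $(D^2a)^{-1}-D^2b$. Hence $q^*$ is a strict local optimum if all eigenvalues of $D\Phi$ are less than one.

For the remaining fixed points we argue as in Lee et al. (2019). Let $L$ be the range of $\mathrm{Cov}_{q_X}(U)$, which does not depend on $\theta$, and let $P$ be the projection on $L$. The value $\Phi(\theta)$ depends only on $P\theta$, so $P\Phi$ induces a map of $P\Theta$. Its Jacobian is a product of two positive definite operators on $L$. It is therefore a local diffeomorphism, and preimages of null sets under it are null.

Consider a fixed point with an eigenvalue greater than one. By the stable manifold theorem, the points whose orbits stay near it lie in a submanifold of $L$ of lower dimension. Taking all preimages, for each of the countably many such fixed points, gives a null set of starting values. $\square$

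Nondegeneracy is also typical in the general setting, and it is automatic under log-concavity.

**Theorem 5.** *In each of the following cases every admissible fixed point is nondegenerate, so that convergence is geometric from every admissible starting value.*

*(i) The posterior is proportional to $p(z)\exp\sum_jg_j(z_j)$, where $p$ satisfies (C1)–(C3) and $g$ belongs to a certain dense $G_\delta$ subset of $\prod_jL^\infty(\mu_j)$.*

*(ii) The posterior has Lebesgue density $e^{-V}$ on a Euclidean space, where $V$ is convex and twice continuously differentiable with bounded Hessian.*

*Proof.* (i) We follow the method of Smale (1965) and use the notation $R,\Pi,\mathcal N$ of Appendix A. Bounded factors $e^{g_j}$ preserve (C1)–(C3). For an integer $l$, let $\mathcal S_l(g)$ be the set of admissible fixed points for $g$ with $F\le l$, where $F$ refers to $p$.

By (5), members of $\mathcal S_l(g)$ satisfy $q_j\le e^{l+2\|g\|_\infty}p_j$. The compactness argument of Theorem 1 therefore shows that, if $g^k\to g$ and $q^k\in\mathcal S_l(g^k)$, then a subsequence of $\log q^k$ converges in $\mathcal B$ to $\log q$ for some $q\in\mathcal S_l(g)$.

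Near a fixed point for $g^0$, the fixed points for $g^0+g$ are the solutions of $R(h)=g$, modulo constants. They are nondegenerate exactly when $DR(h)$ is invertible, which is an open condition. Hence the set $\mathcal G_l$ of those $g$ for which all members of $\mathcal S_l(g)$ are nondegenerate is open.

To prove that $\mathcal G_l$ is dense, fix $g^0$. Bounded functions are dense in $\mathcal H$, so at each point of $\mathcal S_l(g^0)$ there is a finite-dimensional space $S$ of bounded $g$ with $\Pi S=\mathcal N$. The map $(h,g)\mapsto R(h)-g$, for $g\in S$, is then a submersion for $h$ near zero. Cover $\mathcal S_l(g^0)$ by finitely many such neighbourhoods, and replace each $S$ by their sum.

In each neighbourhood the zero set of this map is a manifold of dimension $\dim S$, embedded in $\mathcal N\times S$ by $(\Pi h,g)$. By Sard's theorem, almost every $g\in S$ is a regular value of its projection on $S$. For such $g$, the operator $DR(h)$ is invertible at every solution. For small $g$ the neighbourhoods cover $\mathcal S_l(g^0+g)$, so $\mathcal G_l$ is dense. By Baire's theorem, $\bigcap_l\mathcal G_l$ is the required set.

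(ii) Log-concave densities have exponential tails, so Remark 1 gives (C1)–(C3). At a fixed point, $q_j^*=e^{-V_j}$, where $V_j$ is convex and $D^2V_j=\mathbb E[D^2_{jj}V\mid z_j]$. All expectations are under $q^*$.

For smooth compactly supported $\phi_j$, put $\zeta_j=D\phi_j$ and $v_j=DV_j^\top\zeta_j-\operatorname{div}\zeta_j$. Integration by parts gives

$$\mathbb Ev_j^2=\mathbb E|D\zeta_j|^2+\mathbb E[\zeta_j^\top D^2_{jj}V\zeta_j],\qquad\mathbb E[Wv_iv_j]=-\mathbb E[\zeta_i^\top D^2_{ij}V\zeta_j]\quad(i\ne j),$$

where $|D\zeta_j|$ is the Frobenius norm. Hence

$$\langle(I-K)v,v\rangle=\sum_j\mathbb E|D\zeta_j|^2+\mathbb E[\zeta^\top D^2V\zeta].$$

This is the infinitesimal form of the displacement convexity used by Arnese and Lacker (2024).

Every log-concave distribution satisfies a Poincaré inequality (Bobkov, 1999), so the first term controls $\mathbb E|\zeta-\mathbb E\zeta|^2$. The matrix $\mathbb ED^2V$ is positive definite, for otherwise $V$ would be affine along some direction and $e^{-V}$ would not be integrable. As $D^2V$ is bounded, it follows that $\mathbb E|\zeta|^2\le C\langle(I-K)v,v\rangle$. For each smooth compactly supported $\varphi(z_j)$, therefore,

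$$(\mathbb E[\varphi v_j])^2=(\mathbb E[D\varphi^\top\zeta_j])^2\le C_\varphi\langle(I-K)v,v\rangle.$$

Since $V_j$ is locally Lipschitz, the operator $\phi_j\mapsto v_j$ is essentially self-adjoint in $L^2(q_j^*)$ (Wielens, 1985). The kernel of its closure consists of the constants, so the vectors $v$ above are dense in $\mathcal H$. The last inequality thus holds on all of $\mathcal H$, and $(I-K)v=0$ implies $v=0$. $\square$

## Appendix A

We prove Lemma 2. We use the inequality of Łojasiewicz (1963): if $\phi$ is real analytic near the origin of a Euclidean space, then $|\phi(\xi)-\phi(0)|^\kappa\le C|D\phi(\xi)|^2$ near the origin, for some $\kappa\in[1,2)$.

Let $\mathcal B_0$ consist of those $h\in\mathcal B$ whose components have mean zero under $q^*$. For small $h\in\mathcal B_0$, put $q[h]_j\propto e^{h_j}q_j^*$. Every density in the lemma has this form. Since

$$\int w_j|h_j|^kq_j^*\le\|h\|^k\int w_j^{k+1}q_j^*,$$

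the exponential series shows that $h\mapsto q[h]$ is analytic near zero, with values measured in $\|\cdot\|_w$.

Define $\tilde F(h)=F(q[h])$, and let $R(h)$ be the centred version of $h-Tq[h]+Tq^*$. Both maps are analytic, by (C1) and because $\log q^*\in\mathcal B$. We have $R(0)=0$ and $\|R(h)\|\le C\rho(q[h])$. Differentiation gives

$$D\tilde F(h)v=\sum_j\mathrm{Cov}_{q[h]}(R_j(h),v_j),\qquad|D\tilde F(h)v|\le C\|R(h)\|\,\|v\|,\tag{12}$$

and $DR(0)=I-K$.

The weights are square integrable under $q^*$. By (C1), therefore, $K$ is self-adjoint and Hilbert–Schmidt on $\mathcal H$, and it maps $\mathcal H$ boundedly into $\mathcal B_0$. Thus $\mathcal N=\ker(I-K)$ is a finite-dimensional subspace of $\mathcal B_0$. Let $\Pi$ be the orthogonal projection on $\mathcal N$.

The operator $I-K+\Pi$ is invertible on $\mathcal H$. It is also invertible on $\mathcal B_0$, because $(I-K+\Pi)v=g\in\mathcal B_0$ implies $v=g+(K-\Pi)v\in\mathcal B_0$. By the analytic inverse function theorem, $G=R+\Pi$ has an analytic inverse near zero. The function $\phi=\tilde F\circ G^{-1}$, restricted to $\mathcal N$, is an analytic function of finitely many variables.

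For small $h$, put $h^\circ=G^{-1}(\Pi h)$. Then $G(h)-G(h^\circ)=R(h)$, so $\|h-h^\circ\|\le C\|R(h)\|$. As $R$ is locally Lipschitz, its norm is at most $C\|R(h)\|$ on the segment from $h$ to $h^\circ$. It follows from (12) that

$$|\tilde F(h)-\phi(\Pi h)|\le C\|R(h)\|^2,\qquad|D\phi(\Pi h)|\le C\|R(h)\|.$$

The Łojasiewicz inequality for $\phi$ now proves the lemma. If $\mathcal N=\{0\}$, the first of these bounds gives $\kappa=1$. $\square$

## Appendix B

We prove Theorem 3. The example realises, as a free energy, a spiral valley of the kind familiar from gradient flows (Palis and de Melo, 1982). A stable law of index one is used to cancel an entropy term.

Take $n=1$ and let $y$ be constant, so that the posterior of $\theta$ equals its prior. The missing value $x$ is either an angle or an extra point $\ast$. Let $\mu_X$ be the uniform probability on the angles plus a mass $c$ at $\ast$, where $c>0$ is chosen below. Put $U(x)=(\cos x,\sin x,0)$ and $U(\ast)=(0,0,-1)$. For $\theta=(\xi,\eta)\in\mathbb R^2\times\mathbb R$,

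$$e^{\psi(\theta)}=I_0(|\xi|)+ce^{-\eta},$$

where $I_0$, and $I_1$ below, are modified Bessel functions.

Under $\mu_\theta$, let $\xi$ be normal with mean zero and covariance $\tau I$, and let $\alpha$ be its argument. Given $\xi$, let $\eta$ be infinitely divisible, with no Gaussian part and with Lévy density

$$v^{-2}\Big\{1+\operatorname{Re}\frac{\delta e^{i\alpha}v^i}{\Gamma(i-1)}\Big\},\qquad v>0.$$

Here $\delta\in(0,1)$ is so small that the factor in braces lies in $[1/2,3/2]$. Up to terms linear in $s$, the integrals of $e^{-sv}-1+sv1_{v\le1}$ against $v^{-2}$ and $v^{-2+i}$ are $s\log s$ and $\Gamma(i-1)s^{1-i}$. We may therefore choose the drift so that

$$\mathbb E[e^{-s\eta}\mid\xi]=\exp\{s\log s+\delta s\cos(\alpha-\log s)\},\qquad s>0.\tag{13}$$

This law has a stable law of index one as a convolution factor, so it has a positive density. Its moments of each order less than one are bounded uniformly in $\alpha$. Together with (13), this shows that the prior proportional to $e^\psi\mu_\theta$ is proper and has finite moments of all orders less than one. By (13), every step of (2) is well defined.

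Describe $q_X$ by $\mathbb E_{q_X}U=(\omega,-s)$, where $\omega=r(\cos\varphi,\sin\varphi)$ and $s=q_X\{\ast\}$. We follow $\varphi$ as a real number and put $\chi=\varphi-\log s$. By (13), the log normalising constant of $q_\theta$ is

$$\tfrac12\tau r^2+s\log s+\log\mathbb E\exp\{\delta s\cos(\alpha-\log s)\},$$

where $\xi$ now has mean $\tau\omega$. The last term equals $\delta sg(r)\cos\chi+s^2G_2$. Here $g(r)=\mathbb E\cos(\alpha-\varphi)>0$, and $G_2$ is a smooth function of $(\omega,s,\log s)$ that is periodic in its last argument.

Differentiation in $\omega$ and $s$ gives the means of $\xi$ and $-\eta$ under $q_\theta$. Substituting these into the update of $q_X$, we obtain, uniformly for $r\in[1/2,1]$ as $s\to0$,

$$\begin{aligned}r'&=M(r)+O(s),\qquad M(r)=I_1(\tau r)/I_0(\tau r),\\ \varphi'&=\varphi-\frac{\delta g(r)}{\tau r^2}\,s\sin\chi+O(s^2),\\ \log s'&=\log s+1+\log c-\log I_0(\tau r)+\delta g(r)(\cos\chi+\sin\chi)+O(s).\end{aligned}\tag{14}$$

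The ratio $I_1(v)/I_0(v)$ increases to one, and its derivative is $O(v^{-2})$. We can therefore fix $\tau$ so large that $M$ maps $[1/2,1]$ into its interior, with $|M'|\le1/2$. Let $r_*$ be its fixed point.

Choose $c$ so that the leading part of $\log s'-\log s$ vanishes at $r=r_*$, $\chi=\pi/8$. Then $\chi'=H(\chi)+O(s+|r-r_*|)$, where

$$H(\chi)=\chi-\delta g(r_*)\{\cos\chi+\sin\chi-\cos(\pi/8)-\sin(\pi/8)\}.$$

On $A=[\pi/16,3\pi/16]$ we have $0<H'<1$, so $H$ maps $A$ into its interior.

Start with $\chi_0$ interior to $A$, $|r_0-r_*|<\varepsilon$ and $0<s_0<\varepsilon/2$. These conditions define a nonempty open set of values of $\theta^{(0)}$. We claim that, for suitable constants $C_1,c_1>0$ and small $\varepsilon$, for all $k$,

$$\chi_k\in A,\qquad|r_k-r_*|\le C_1\varepsilon,\qquad s_k<\varepsilon,\qquad\varphi_{k+1}\le\varphi_k-c_1s_k.$$

Suppose that the first three statements hold up to step $k$. The fourth then follows from (14), since $\sin\chi\ge\sin(\pi/16)$ on $A$. The properties of $H$ and $M$ give the first two at step $k+1$. Finally,

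$$\log s_{k+1}=\varphi_{k+1}-\chi_{k+1}\le\varphi_0-\chi_0+\pi/8=\log s_0+\pi/8<\log\varepsilon,$$

which completes the induction.

If $\varphi_k$ were bounded below, then $s_k=e^{\varphi_k-\chi_k}$ would be bounded away from zero, contradicting the fourth statement. Hence $\varphi_k\to-\infty$ and $s_k\to0$. By (14), $r_k\to r_*$ and $\varphi_{k+1}-\varphi_k\to0$. The limit points of $q_X$ are therefore exactly the von Mises distributions with concentration $\tau r_*$ and arbitrary mean direction. $\square$
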